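# A Short Proof of the Uniform Rate for Regression in Time Series with Errors in Both Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioannides and Alevizos stated an almost sure uniform rate for a deconvolution estimator of $E(Y^k\mid X=x)$ when the data are $\alpha$-mixing and both variables carry ordinary smooth noise of order greater than one. Their statement leaves the truncation level of the estimator free, and in that generality it is false. Under a mild extra condition on the kernels, and for bandwidths that keep their rate bounded, we prove an error bound for every truncation level tending to infinity. It gives their rate for an explicit range of levels, which is nonempty when their moment condition holds with order at least $2k$. The proof uses no coupling and no exponential inequality for mixing sequences. It needs only $\alpha(j)=O(j^{-\kappa})$ for some $\kappa>2$, in any dimension.

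**Keywords:** Deconvolution, conditional moments, $\alpha$-mixing, Fourier representation, strong uniform convergence.

## 1 Introduction

Let $(X_j,Y_j)$, $j\ge1$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$, of which we observe only the noisy versions

$$S_j=X_j+\epsilon_j,\qquad Z_j=Y_j+\eta_j .$$

The noise is independent of the signal but may be serially dependent. For an integer $k\ge1$, the aim is to estimate $m(k;x)=E(Y^k\mid X=x)$ on a compact set $J$. We have $m(k;x)=R(k;x)/f(x)$, where $f(x)$ and $f(x,y)$ are the densities of $X$ and $(X,Y)$, and $R(k;x)=\int y^kf(x,y)\,dy$.

Write $\Phi_\epsilon$ and $\Phi_\eta$ for the known characteristic functions of a coordinate of $\epsilon_j$ and of $\eta_j$. They decay with orders $\beta,\beta'>1$. Let $K_1,K_2$ be kernel densities with characteristic functions $\Phi_{K_1},\Phi_{K_2}$, and let $h=h_n\downarrow0$ and $B=B_n\to\infty$. The deconvoluting kernels (see [Fan, 1991]) are

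$$W_1(u)=\frac1{2\pi}\int e^{-itu}\frac{\Phi_{K_1}(t)}{\Phi_\epsilon(t/h)}\,dt,\qquad W_2(u)=\frac1{2\pi}\int e^{-itu}\frac{\Phi_{K_2}(t)}{\Phi_\eta(t/h)}\,dt .$$

Put $\Gamma_j(x)=\prod_{l=1}^d h^{-1}W_1((x_l-S_{jl})/h)$. Ioannides and Alevizos [IA], adapting [Roussas, 1969], study the estimator $m_n(k;x)=R_n(k;x)/\hat f_n(x)$, where

$$\hat f_n(x)=\frac1n\sum_{j=1}^n\Gamma_j(x),\qquad R_n(k;x)=\frac1n\sum_{j=1}^n\Gamma_j(x)\int_{-B}^{B}\frac{y^k}{h}\,W_2\Big(\frac{y-Z_j}{h}\Big)dy. \tag{1}$$

Their Theorem 3.1 asserts that, under Assumptions (A1)–(A6),

$$\sup_{x\in J}|m_n(k;x)-m(k;x)|=O(h+\rho_n)\quad\text{a.s.},\tag{2}$$

where

$$\rho_n=\Big(\frac{\log n}{nh^{D}}\Big)^{1/2},\qquad D=d(1+2\beta)+1+2\beta'.$$

As printed, this assertion is false. We show that it can fail when $B$ grows too slowly, when $B$ grows too fast, and when $K_1$ is irregular. We prove (2) under the following conditions on the quantities chosen by the statistician. Here $s>k$ is the moment order in (A6).

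- **(T1)** $\rho_n=O(1)$.
- **(T2)** $|t|^{1+\beta}\Phi_{K_1}(t)$ and $|t|^{\beta'}\Phi_{K_2}(t)$ are bounded, and $\int|v|^kK_2(v)\,dv<\infty$.
- **(T3)** $hB^k=O(1)$ and $B^{k-s}=O(h+\rho_n)$.

Condition (T1) holds whenever the bound in (2) tends to zero. The two functions in (T2) are already integrable by (A5), and the $k$th moment of $K_2$ is used tacitly in Section 2 of [IA]. Gaussian kernels satisfy (T2). If $s\ge2k$, then $B=h^{-1/k}$ satisfies (T3). If $k<s<2k$, it may be impossible to satisfy (T3), and then we obtain only the general bound (9) below.

The argument in [IA] consists of six lemmas stated without proof and a reference to the technique of [Roussas, 1990] and [Ioannides, 1999]. We know of no other proof. Noise in both variables is also treated, for the conditional mode, by [Ioannides and Matzner-Løber, 2002], and noise in the covariates alone by [Fan and Masry, 1992]. The standard route to such uniform rates applies, at each point of a grid, an exponential inequality for mixing sequences obtained by coupling; see [Hansen, 2008] and, for fixed designs, [Matsuoka and Torrent, 2026]. The mixing error is then paid at every grid point, so the required mixing rate grows with the dimension.

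We pay this error only once. The summands in (1) are Fourier integrals in which $x$ appears only through a factor of modulus one. As a result, a single random variable bounds the effect of the past on a block of summands, for all $x$ and for a whole range of $n$. The rest follows from $e^u\le1+u+u^2$ for $|u|\le1$.

The ingredients have earlier sources. Removing a supremum by a Fourier representation goes back to [Parzen, 1962], and [Bierens, 1983] used it for dependent data. We apply it to the mixing error rather than to the estimator. The exponential supermartingale is of the kind used by [Freedman, 1975]. Blocks over geometric ranges of $n$ and martingales were combined by [Zhao and Lin, 2013] for density estimation under $\rho$-mixing.

Section 2 proves four lemmas. Section 3 contains the theorem and then the counterexamples, which the proof does not use. The Appendix lists (A1)–(A6) and says how we read them where [IA] is imprecise.

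## 2 Some preliminary results

In this section (A1)–(A6), (T1) and (T2) are in force. The letters $C,c$ denote positive constants independent of $n$ and $x$. Since $D>3(d+1)$, (T1) allows us to take $n$ so large that

$$h\le\tfrac12,\qquad B\ge1,\qquad h^{d+1}\ge n^{-1/3}\log n.\tag{3}$$

The mixing assumptions (A1)(iv)–(v) are used only through

$$\alpha(j)=O(j^{-\kappa})\quad\text{for some }\kappa>2.\tag{4}$$

If $\delta\le2$, this follows from (iv). If $\delta>2$, the series in (v) converges and has nonincreasing terms, so $\alpha(j)=O(j^{-1-\delta/2})$.

We quote one fact about mixing [Ibragimov, 1962]. Let $\mathcal F$ be generated by the observations up to time $j$. If $\xi'$ is $\mathcal F$-measurable, $\xi$ depends on the observations from time $j+q$ on, and both are real and bounded by $1$, then $|\mathrm{Cov}(\xi,\xi')|\le4\alpha(q)$. Taking for $\xi'$ the sign of $E(\xi\mid\mathcal F)-E\xi$, and treating real and imaginary parts separately, we get for bounded complex $\xi$

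$$E\,|E(\xi\mid\mathcal F)-E\xi|\le8\alpha(q)\|\xi\|_\infty.\tag{5}$$

Set $g(y)=y^k1_{\{|y|\le B\}}$, $\psi(t)=\int g(y)e^{-ity}dy$, $\theta_n=hB^k(1+hB)$, and

$$A(t)=\frac{h^{1+\beta}\,\Phi_{K_1}(ht)}{2\pi\,\Phi_\epsilon(t)},\qquad G(t)=\frac{h^{1+\beta'}\,\psi(t)\,\Phi_{K_2}(ht)}{2\pi\,\theta_n\,\Phi_\eta(t)}.$$

The following notation treats both sums in (1) at once.

- For $\hat f_n$, let $p=d$, $V_j=S_j$, $a_n(t)=\prod_{l\le d}A(t_l)$ and $\varphi(t)=\prod_{l\le d}\Phi_\epsilon(t_l)$.
- For $R_n$, let $p=d+1$ and $V_j=(S_j,Z_j)$. Multiply $a_n$ by $G(t_{d+1})$ and $\varphi$ by $\Phi_\eta(t_{d+1})$, and identify $x$ with $(x,0)$.

In either case $\varphi$ is the characteristic function of the noise in $V_j$. Define the real random variables

$$U_j(x)=\int_{\mathbb R^p}a_n(t)e^{it\cdot(V_j-x)}dt,\qquad \bar U(x)=\frac1n\sum_{j=1}^nU_j(x).$$

A change of variable and Fubini's theorem give, in the two cases respectively,

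$$\hat f_n(x)=h^{-d(1+\beta)}\,\bar U(x),\qquad R_n(k;x)=\theta_n\,h^{-d(1+\beta)-1-\beta'}\,\bar U(x).\tag{6}$$

**Lemma 2.1.** For all $x$,

$$|E\hat f_n(x)-f(x)|\le Ch,\qquad |ER_n(k;x)-R(k;x)|\le C(h+B^{k-s}).$$

*Proof:* Let $K_h(u)=\prod_l h^{-1}K_1(u_l/h)$, and let $\xi$ have density $K_2$ and be independent of $(X,Y)$. Taking expectations in (6) cancels $\varphi$, so Fourier inversion gives

$$E\hat f_n(x)=EK_h(x-X),\qquad ER_n(k;x)=E[K_h(x-X)\,g(Y+h\xi)].\tag{7}$$

By (A2) and (A3), $EK_h(x-X)=f(x)+O(h)$ and $E[K_h(x-X)Y^k]=R(k;x)+O(h)$, uniformly in $x$. It remains to compare $g(Y+h\xi)$ with $Y^k$.

The binomial formula gives $|(y+hv)^k-y^k|\le h(|y|+|v|)^k$. If $|y+hv|>B$, then $|y+hv|^k$ is at most $(2h|v|)^k$ when $|y|\le h|v|$, and at most $B^{k-s}(2|y|)^s$ otherwise. Hence

$$|g(y+hv)-y^k|\le C(h+B^{k-s})(1+|y|^s)(1+|v|^k).$$

Now $E|\xi|^k<\infty$ by (T2). Also $E[K_h(x-X)(1+|Y|^s)]\le C$, by (A6) and because a Lipschitz density is bounded. ∎

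**Lemma 2.2.** There is a constant $M\ge1$ such that $\|a_n\|_1\le M$. Moreover,

$$\int|t|\,|a_n(t)|\,dt\le Cn,\qquad |a_n(t)|\le C\prod_{l\le p}\frac1{1+|t_l|},\qquad \|a_n\|_2^2+\|a_n\varphi\|_1\le Ch^p.$$

*Proof:* Since $a_n$ is a product and $1/h\le n$, it suffices to prove that $F=A$ and $F=G$ satisfy

$$\|F\|_1\le C,\qquad\int|tF(t)|\,dt\le \frac Ch,\qquad|F(t)|\le\frac C{1+|t|},\qquad\|F\|_2^2\le Ch,\tag{8}$$

and that $\|A\Phi_\epsilon\|_1+\|G\Phi_\eta\|_1\le Ch$. By (A5) and (T2), the function

$$H(u)=(1+|u|)^\beta|\Phi_{K_1}(u)|+(1+|u|)^{\beta'-1}|\Phi_{K_2}(u)|$$

is such that $(1+|u|)H(u)$ is bounded and integrable. So $F(t)=hH(ht)$ satisfies (8). The function $F(t)=h(h+|t|)^{-1}1_{\{|t|\le1\}}$ also satisfies (8).

We have $|\psi|\le2B^{k+1}$, and integration by parts gives $|t\psi(t)|\le4B^k$. Thus $(h+|t|)|\psi(t)|\le4\theta_n/h$. Now (A4)(i) yields

$$|A(t)|\le ChH(ht),\qquad |G(t)|\le \frac{Ch^{\beta'}(1+|t|)^{\beta'}|\Phi_{K_2}(ht)|}{h+|t|}\le ChH(ht)+\frac{Ch\,1_{\{|t|\le1\}}}{h+|t|},$$

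which proves (8). Finally, since $\beta,\beta'>1$, we have $\|A\Phi_\epsilon\|_1\le Ch^\beta\le Ch$ and

$$\|G\Phi_\eta\|_1\le Ch^{\beta'}\int\frac{|\Phi_{K_2}(u)|}{h^2+|u|}\,du\le Ch^{\beta'}\log(1/h)\le Ch.\qquad∎$$

**Lemma 2.3.** For all $x$, $\ \sum_{j\ge1}|\mathrm{Cov}(U_1(x),U_j(x))|\le Ch^p$.

*Proof:* Taking $t'=0$ in (A4)(ii) shows that $\varphi$ is integrable, so $V_1$ has a bounded density. By Plancherel's theorem, $EU_1^2\le C\|a_n\|_2^2\le Ch^p$.

For $j\ge2$, (A4) and the independence in (A1) give $|Ee^{it\cdot V_1+it'\cdot V_j}|\le C|\varphi(t)\varphi(t')|$. Also $|Ee^{it\cdot V_1}|\le|\varphi(t)|$. Hence

$$|\mathrm{Cov}(U_1,U_j)|\le C\|a_n\varphi\|_1^2\le Ch^{2p}.$$

The same quantity is at most $4M^2\alpha(j-1)$. The geometric mean of the two bounds is $Ch^p\alpha(j-1)^{1/2}$, and $\sum_j\alpha(j)^{1/2}<\infty$ by (4). ∎

**Lemma 2.4.** Almost surely, $\ \sup_{x\in J}|\bar U(x)-E\bar U(x)|=O\big((h^p\log n/n)^{1/2}\big)$.

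*Proof:* By Lemma 2.2, $\bar U$ and $E\bar U$ are Lipschitz with constant $Cn$. We may therefore replace $J$ by an $n^{-2}$-net $J_n$ with $O(n^{2d})$ points. The resulting error $O(1/n)$ is negligible by (3).

For $8^{r-1}<n\le8^r$, put $q=2^r$ and cut $\{1,\dots,q^3\}$ into consecutive blocks $I_1,\dots,I_{q^2}$ of length $q$. Let $E_b$ denote conditional expectation given $\{V_j:j\le(b-2)q\}$, computed from a regular conditional distribution. For $b\le2$ this means $E_b=E$. For $x\in J_n$ and a fixed choice of sign, set

$$\lambda=\frac1{4M}\Big(\frac{\log n}{nh^p}\Big)^{1/2},\qquad T_b=\pm\lambda\sum_{j\in I_b,\ j\le n}\big(U_j(x)-EU_j(x)\big),\qquad Q_b=E_b(T_b+T_b^2).$$

By (3), $\lambda\le1/(2Mq)$, so $|T_b|\le1$. We must show that $\sum_bT_b\le C\log n$ for all large $n$, all $x\in J_n$ and both signs. We bound $\sum_b(T_b-Q_b)$ and $\sum_bQ_b$ in turn.

*The first sum.* We have $E_be^{T_b}\le1+Q_b\le e^{Q_b}$. Successive conditioning gives $E\exp\sum(T_b-Q_b)\le1$ when the sum runs over even $b$, and likewise over odd $b$. By Markov's inequality, each of these two sums exceeds $(2d+2)\log n$ with probability at most $n^{-2d-2}$. By the Borel–Cantelli lemma, almost surely

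$$\sum_b(T_b-Q_b)\le(4d+4)\log n$$

for all large $n$, all $x\in J_n$ and both signs.

*The second sum.* Write $L_b=E_b-E$. Since $ET_b=0$,

$$Q_b=ET_b^2+L_b(T_b)+L_b(T_b^2).$$

Lemma 2.3 gives $\sum_bET_b^2\le C\lambda^2nh^p\le C\log n$. For the other terms, put

$$\zeta_j(t)=e^{it\cdot V_j}-Ee^{it\cdot V_j},\qquad w(t)=\max_{8^{r-1}<n\le8^r}|a_n(t)|.$$

Since $U_j(x)-EU_j(x)=\int a_n(t)e^{-it\cdot x}\zeta_j(t)\,dt$ and $\lambda\le1/q$, the sum $\sum_b(|L_b(T_b)|+|L_b(T_b^2)|)$ is at most

$$\Delta_r=\sum_{b=1}^{q^2}\bigg\{\frac1q\sum_{j\in I_b}\int w(t)\,|L_b\zeta_j(t)|\,dt+\frac1{q^2}\sum_{j,j'\in I_b}\iint w(t)w(t')\,\big|L_b\big(\zeta_j(t)\zeta_{j'}(t')\big)\big|\,dt\,dt'\bigg\}.$$

This variable does not depend on $x$ or the sign, and it depends on $n$ only through $r$.

Let $N=8^r$. By the pointwise bound in Lemma 2.2, the integral of $w$ over $[-N^2,N^2]^p$ is at most $Cr^p$. Its integral over the complement is at most $\sum_nN^{-2}\int|t||a_n(t)|\,dt\le C$, where $n$ runs over $(8^{r-1},8^r]$. Thus $\|w\|_1\le Cr^p$. As $|\zeta_j|\le2$, (5) and (4) give

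$$E\Delta_r\le Cr^{2p}q^2\alpha(q)\le Cr^{2p}\,2^{-(\kappa-2)r}.$$

This is summable in $r$, so $\Delta_r\to0$ almost surely. Hence $\sum_bQ_b\le C\log n$ for all large $n$, all $x\in J_n$ and both signs. ∎

## 3 Main Result

### 3.1 Theorem

*Assume (A1)–(A6), as stated in the Appendix, together with (T1) and (T2). Then, for every sequence $B_n\to\infty$,*

$$\sup_{x\in J}|m_n(k;x)-m(k;x)|=O\Big(h_n+B_n^{k-s}+h_nB_n^k(1+h_nB_n)\,\rho_n\Big)\quad\text{a.s.}\tag{9}$$

*If (T3) also holds, for example if $s\ge2k$ and $B_n=h_n^{-1/k}$, then*

$$\sup_{x\in J}|m_n(k;x)-m(k;x)|=O(h_n)+O\bigg[\Big(\frac{\log n}{nh_n^{d(1+2\beta)+1+2\beta'}}\Big)^{1/2}\bigg]\quad\text{a.s.}$$

*Both conclusions remain true if (A1)(iv)–(v) are replaced by (4).*

*Proof:* By (6) and Lemma 2.4, almost surely and uniformly on $J$,

$$\hat f_n-E\hat f_n=O(h^{\beta'+1/2}\rho_n)=O(h),\qquad R_n-ER_n=O(\theta_n\rho_n).\tag{10}$$

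With Lemma 2.1, this gives $\hat f_n-f=O(h)$ and $R_n-R=O(h+B^{k-s}+\theta_n\rho_n)$. By (A2), $m$ is bounded on $J$ and $\hat f_n$ is eventually bounded away from zero there. So (9) follows from

$$m_n-m=\frac{(R_n-R)-m\,(\hat f_n-f)}{\hat f_n}.$$

Under (T3) we have $hB\le hB^k=O(1)$. Hence $\theta_n=O(1)$, and (9) reduces to (2). ∎

### 3.2 Counterexamples

The first two examples show that neither half of (T3) can simply be omitted, and the third shows the same for (T2). We do not claim that these conditions are the weakest possible.

In all three, the data are i.i.d., the variables $X,Y,\epsilon,\eta$ are independent, $X$ is standard normal and $0\in J$. The kernel $K_2$ is the standard normal density, and $\Phi_\eta(t)=(1+t^2)^{-1}$. In the first two we also take $d=1$, $K_1=K_2$, $\Phi_\epsilon=\Phi_\eta$ and $h=n^{-1/12}$. Each example satisfies (A1)–(A6) and (T1), and in each (2) asserts an error of order $h\sqrt{\log n}$.

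**Example 1 ($B$ too small).** Let $Y$ be standard normal, $k=2$ and $B=(\log\log n)^{1/2}$, so that $m=1$. By (7) and (10), $m_n(2;0)=Eg(Y+h\xi)+O(\rho_n)$ a.s. For large $n$,

$$Eg(Y+h\xi)\le1+h^2-P(|Y|>B)\le1+h^2-1/\log n .$$

So (2) fails.

**Example 2 ($B$ too large).** Let $k=1$ and let $Y$ be symmetric stable of index $\gamma=21/20$. Then $m=0$, and (A6) holds for $1<s<\gamma$.

Here $W_2=K_2-h^{-2}K_2''$ has integral $1$ and first moment $0$. For fixed $n$ and $B\to\infty$, the estimator $m_n(1;0)$ therefore tends a.s. to $\sum_j\pi_jZ_j$, where $\pi_j=\Gamma_j(0)/\sum_l\Gamma_l(0)$. Choose $B_n\ge e^n$ so large that the two differ by more than $1/n$ with probability at most $1/4$.

Given all $S_j$ and $\eta_j$, the sum $\sum_j\pi_jZ_j$ is distributed as a translate of $\|\pi\|_\gamma Y$. Since $\sum_j\pi_j=1$, Hölder's inequality gives $\|\pi\|_\gamma\ge n^{-1/21}$. As $Y$ has a bounded density, $|m_n(1;0)|\ge cn^{-1/21}$ with probability at least $1/2$ for large $n$. So (2) fails.

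**Example 3 (an irregular kernel).** Let $Y$ be standard normal, $k=1$, $d=12$ and $\Phi_\epsilon(t)=(1+t^2)^{-7/2}$, so that $m=0$ and $D=185$. Take $h=n^{-1/187}$ and $B=1/h$; then (T3) holds. Let

$$K_1(u)=c\sum_{r\ge1}r^{-2}4^{-r}K_2(2^{-r}u)\big(1+\cos(2^{r/4}u)\big).$$

The function $\Phi_{K_1}$ is a sum of positive Gaussian bumps centred at $0$ and $\pm2^{r/4}$, of width $2^{-r}$ and height of order $r^{-2}2^{-r}$. Both $\int|u|K_1$ and $\int|t|^8\Phi_{K_1}$ are at most $C\sum r^{-2}$, so (A3) and (A5) hold.

Consider $n=2^{187r}$, so that $h=2^{-r}$. The positive function $\Phi_{K_1}(ht)/\Phi_\epsilon(t)$ is at least $cr^{-2}h^{-31/4}$ when $|t-h^{-5/4}|\le1$. The characteristic function of $S_1$ is also positive. Write $E\Gamma_1(0)^2$ as a double Fourier integral and keep only that interval in each variable. This gives

$$\omega^2:=n^{-1}E\Gamma_1(0)^2\ge c\,h^{187}\big(r^{-4}h^{-31/2}\big)^{12}=c\,r^{-48}h .$$

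By Chebyshev's inequality, $|\hat f_n(0)|\le C(1+\omega)$ with probability at least $3/4$.

The integral in (1) is independent of $\Gamma_j(0)$ and is centred by symmetry. Its conditional mean given $Y_j$ tends to $Y_j$, so its variance is eventually at least $1/2$, by Jensen's inequality and Fatou's lemma. Thus $R_n(1;0)$ has variance at least $\omega^2/2$. By (6) and (A5), it is a sum of i.i.d. centred terms bounded by $Ch^{-99}/n=o(\omega)$. Lindeberg's theorem gives $|R_n(1;0)|\ge c\,\omega$ with probability at least $3/4$ for large $r$. Hence, with probability at least $1/2$,

$$|m_n(1;0)|\ge\frac{c\,\omega}{1+\omega}\ge c\,r^{-24}h^{1/2}.$$

Since $r$ is proportional to $\log n$, (2) fails.

## 4 Appendix

These are the assumptions of [IA]. The points that we have made precise are listed after them.

**Assumption (A1)**

(i) The sequence $(X_j,Y_j,\epsilon_j,\eta_j)$ is strictly stationary.

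(ii) The sequence $\{(X_j,Y_j)\}$ is independent of $\{(\epsilon_j,\eta_j)\}$.

(iii) The sequence $\{\epsilon_j\}$ is independent of $\{\eta_j\}$, and the coordinates of $\epsilon_1$ are i.i.d.

(iv) The strong mixing coefficients of the sequence in (i) satisfy $\alpha(j)=O(j^{-\kappa_0})$, where $\kappa_0>1+2/\delta$ and $\delta>0$.

(v) $h^{-2d\beta-2\beta'}\sum_{j\ge h^{-d-1}}\alpha(j)^{2/(2+\delta)}<\infty$.

**Assumption (A2)**

The functions $f(\cdot)$ and $R(k;\cdot)$ are Lipschitz on $\mathbb R^d$, and $\inf_Jf>0$.

**Assumption (A3)**

$K_1$ and $K_2$ are bounded probability densities with finite first absolute moments.

**Assumption (A4)**

There are $\beta,\beta'>1$ with the following properties.

(i) For all real $t$, $\ |\Phi_\epsilon(t)|\ge c(1+|t|)^{-\beta}$ and $|\Phi_\eta(t)|\ge c(1+|t|)^{-\beta'}$.

(ii) Uniformly in $j\ge2$,

$$|Ee^{it\cdot\epsilon_1+it'\cdot\epsilon_j}|\le C\prod_{l\le d}\big[(1+|t_l|)(1+|t_l'|)\big]^{-\beta},\qquad |Ee^{it\eta_1+it'\eta_j}|\le C\big[(1+|t|)(1+|t'|)\big]^{-\beta'}.$$

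**Assumption (A5)**

$\int|t|^{1+\beta}|\Phi_{K_1}(t)|\,dt<\infty$ and $\int|t|^{1+\beta'}|\Phi_{K_2}(t)|\,dt<\infty$.

**Assumption (A6)**

For some $s>k$, $\ E|Y|^s<\infty$ and $\sup_x\int|y|^sf(x,y)\,dy<\infty$.

**Relation to the wording of [IA].**

- The restriction $\beta,\beta'>1$ comes from the statement of the result in its Introduction; its Appendix says only "positive". The restriction $s>k$ comes from its Lemma 2.1.
- It calls the coordinates of $\epsilon_1$ identically distributed. Their independence is what makes its product kernel remove the noise.
- Our (A4)(i) is equivalent, by continuity, to its (A4)(i)–(ii).
- Its (A4)(iii)–(iv) call the joint characteristic functions ordinary smooth of orders $2\beta$ and $2\beta'$, without a formula. Our (A4)(ii) is the meaning we give to this. It holds for i.i.d. noise with $|\Phi_\epsilon(t)|\asymp|t|^{-\beta}$ and $|\Phi_\eta(t)|\asymp|t|^{-\beta'}$ at infinity.
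- The integrals in (A5) are understood to converge absolutely. In (A1)(v) we use only that the series converges, and no uniformity in $n$.

## References

[Bierens, 1983] H.J. Bierens. Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Amer. Statist. Assoc.*, 78:699–707, 1983.

[Fan, 1991] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

[Fan and Masry, 1992] J. Fan and E. Masry. Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, 43:237–271, 1992.

[Freedman, 1975] D.A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3:100–118, 1975.

[Hansen, 2008] B.E. Hansen. Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24:726–748, 2008.

[IA] D. Ioannides and P. Alevizos. *Nonparametric regression in time series with errors-in-variables.*

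[Ibragimov, 1962] I.A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.*, 7:349–382, 1962.

[Ioannides, 1999] D. Ioannides. Estimating the conditional mode of a stationary process from noise observations. *Metrika*, pages 19–35, 1999.

[Ioannides and Matzner-Løber, 2002] D. Ioannides and E. Matzner-Løber. Nonparametric estimation of the conditional mode with errors-in-variables: strong consistency for mixing processes. *J. Nonparametr. Stat.*, 14:341–352, 2002.

[Matsuoka and Torrent, 2026] D.H. Matsuoka and H. da Silva Torrent. Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681, 2026.

[Parzen, 1962] E. Parzen. On estimation of a probability density function and mode. *Ann. Math. Statist.*, 33:1065–1076, 1962.

[Roussas, 1969] G.G. Roussas. Nonparametric estimation of the transition distribution function of a Markov process. *Ann. Math. Statist.*, 40:1386–1400, 1969.

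[Roussas, 1990] G.G. Roussas. Nonparametric regression estimation under mixing conditions. *Stochastic Process. Appl.*, 36:107–116, 1990.

[Zhao and Lin, 2013] Y. Zhao and Z. Lin. Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882, 2013.
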